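# Interval Censoring, Case 2: From a Wrong Start the Convex Minorant Algorithm Can Need Nearly $n$ Steps

Claude

*Autonomous unpublished manuscript*

In case 2 interval censoring, a time $X$ with distribution function $F_0$ is located only relative to two observation times $U<V$. Wellner (1995) considered separated observation times and one step of the iterative convex minorant (ICM) algorithm started at $F_0$. He obtained a Chernoff limit at a point $t_0$, with rate $n^{-1/3}$. Since $F_0$ is unknown, one would like to start elsewhere and make up for this with a few more steps.

We show that $n^{1-o(1)}$ steps can be necessary even for consistency. Consider the bi-Lipschitz starting distributions, with a given constant, that miss $F_0(t_0)$ by at least a given amount on a given side. We construct one infinitely differentiable, strictly separated density for $(U,V)$ that defeats all of them, for every $F_0$ obeying the same Lipschitz bounds. With probability tending to one, the value at $t_0$ stays near its initial value for $n\exp(-C\sqrt{\log n})$ steps, whatever step lengths in $[0,1]$ are used. The exponent of $n$ is sharp: if all three cell probabilities are bounded below under $F_0$ and under the start, then $O(n)$ steps of length $1/4$ give $L_2$ error $O_p(n^{-1/3})$. In the same example the EM algorithm reaches this accuracy in $n^{2/3}$ steps.

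*AMS subject classifications.* Primary 62G05, 62N01; secondary 65K05.

*Key words and phrases.* EM algorithm, interval censored data, isotonic regression, iteration complexity, one-step estimator, separation.

## 1. Interval Censoring: Model and Algorithms

Let $X\sim F_0$ be positive and independent of $(U,V)\sim H$, where $H$ has a density $h$ on $\{0<u<v\}$ with marginals $h_1,h_2$. For each of $n$ independent subjects we learn which of $(0,U_i]$, $(U_i,V_i]$, $(V_i,\infty)$ contains $X_i$. Denote that interval by $(L_i,R_i]$. With $F(0)=0$ and $F(\infty)=1$, the log-likelihood is
$$l_n(F)=\sum_{i=1}^n\log p_i(F),\qquad p_i(F)=F(R_i)-F(L_i).$$

We call the endpoints other than $0$ and $\infty$ the *points*. Almost surely they are distinct, so each point $T$ is an endpoint of exactly one observed interval. Let $p_T$ be the probability of that interval under $F$. Put $\sigma_T=1$ for a right endpoint and $\sigma_T=-1$ for a left endpoint. A nondecreasing $[0,1]$-valued function $F$ is *feasible* if all $p_i(F)>0$.

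Given a feasible $F$, the ICM algorithm of Groeneboom (1991) and Groeneboom and Wellner (1992) computes the isotonic regression $y$ of the
$$\text{responses }\ F(T)+\sigma_Tp_T\quad\text{with weights }\ p_T^{-2}.\tag{1.1}$$
This is the slope of the greatest convex minorant of the cumulative sum diagram in Wellner (1995, Section 1). Its truncation $\bar y$ to $[0,1]$ maximizes
$$Q_F(Y)=\sum_T\Big\{\frac{\sigma_T(Y-F)(T)}{p_T}-\frac{(Y-F)(T)^2}{2p_T^2}\Big\}\tag{1.2}$$
over nondecreasing $[0,1]$-valued $Y$.

A *run started at $G$* is a sequence of feasible functions
$$F^{(0)}=G,\qquad F^{(m+1)}=(1-\lambda_m)F^{(m)}+\lambda_m\bar y^{(m)},\qquad 0\le\lambda_m\le1,\tag{1.3}$$
where $\bar y^{(m)}$ is computed from $F^{(m)}$. Any monotone interpolation may be used between points. The step lengths may depend on the data and even on $F_0$, so (1.3) includes every line search along the segment from $F^{(m)}$ to $\bar y^{(m)}$.

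The EM algorithm (Turnbull (1976)) instead replaces $dF$ by $\Phi_F\,dF$, where
$$\Phi_F(t)=\frac1n\sum_{i=1}^n\frac{1_{(L_i,R_i]}(t)}{p_i(F)}.$$
Once the points are sorted, a step of either algorithm takes $O(n)$ operations, apart from any line search; for EM see Yu (2010).

Finally, call $(F,H)$ *$\pi$-separated* if $F(U)$, $F(V)-F(U)$ and $1-F(V)$ are almost surely at least $\pi>0$.

## 2. Known Theory: One Step and Many Steps

Define
$$k_1(u)=\int\frac{h(u,v)\,dv}{F_0(v)-F_0(u)},\qquad k_2(v)=\int\frac{h(u,v)\,du}{F_0(v)-F_0(u)},$$
and $c_2=h_1/F_0+k_1+k_2+h_2/(1-F_0)$. The following is the $\pi$-separated case of Wellner (1995, Theorem 3.1).

**Theorem 2.1** (Wellner). *Let $(F_0,H)$ be $\pi$-separated. Assume that $F_0$ has a density, with $F_0'(t_0)=f_0(t_0)>0$, and that $h_1,h_2,k_1,k_2$ are continuous at $t_0$, with $c_2(t_0)>0$. Assume also that $F_0(t_0)$ and $H(t_0,t_0)$ lie in $(0,1)$. If $y$ is computed from $F=F_0$, then*
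$$n^{1/3}\{y(t_0)-F_0(t_0)\}\to_d2\{f_0(t_0)/(2c_2(t_0))\}^{1/3}Z,$$
*where $Z$ has Chernoff's distribution.*

Groeneboom (1996) proved the same limit for the maximum likelihood estimator under strict separation and further regularity conditions; see also Groeneboom and Ketelaars (2011).

For a fixed data set, convergence of the algorithm was studied by Aragón and Eberly (1992), and Jongbloed (1998) proved global convergence with a line search. These results do not describe how the number of steps grows with $n$. Wellner (1995, Section 1) reports the practical experience that ICM is fast and outperforms EM. For doubly censored data, Wellner and Zhan (1997) found by simulation that alternating the two is faster than either alone.

Slow examples for second order methods are familiar in general optimization; see Cartis, Gould and Toint (2017). There the objective function is built for a prescribed accuracy. Here it must be the log-likelihood of a random sample from one fixed distribution. We know of no published lower bound of that kind for ICM.

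## 3. A Lower Bound for Wrong Starting Values

For $\Lambda>1$, let $\mathcal F_\Lambda$ be the set of distribution functions on $[0,1]$ with $F(0)=0$ and
$$(t-s)/\Lambda\le F(t)-F(s)\le\Lambda(t-s),\qquad 0\le s\le t\le1.$$

**Theorem 3.1.** *Fix $t_0,\gamma,\epsilon\in(0,1)$ and $\Lambda>1$. There are constants $g,C>0$ and a $C^\infty$ density $h$, depending only on these four numbers, with the following properties.*

*(i) Almost surely $U$, $V-U$ and $1-V$ are at least $g$. Also $h_1(t_0)+h_2(t_0)>0$ and $0<H(t_0,t_0)<1$.*

*(ii) For each $F_0\in\mathcal F_\Lambda$, the following holds with probability tending to one. For every $G\in\mathcal F_\Lambda$ with $G(t_0)\le F_0(t_0)-\gamma$, and every run started at $G$,*
$$|F^{(m)}(t_0)-G(t_0)|\le\epsilon\qquad\text{for all }\ m\le n\exp(-C\sqrt{\log n}).$$

*There is also such a density for the starts with $G(t_0)\ge F_0(t_0)+\gamma$.*

By (i), the hypotheses of Theorem 2.1 hold whenever $F_0\in\mathcal F_\Lambda$ is differentiable at $t_0$. Taking $\epsilon<\gamma$, we see that its starting value cannot be replaced by $G$ even if one step is replaced by $n^{0.99}$ steps. Because (ii) holds simultaneously for all $G$, the start may depend on the data. The proof also applies without truncation in (1.3), provided the iterates are feasible.

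At both $G$ and $F_0$, all weights in (1.1) lie between $1$ and $(\Lambda/g)^2$. The algorithm creates the large weights that stop it. When $y$ takes the same value at both ends of an observed interval, the step multiplies the probability $p$ of that interval by $1-\lambda_m$. Heuristically, once $p$ is near $1/n$, the weight $p^{-2}$ limits the motion at that place to about $1/n$ per step.

A fixed family of intervals occurs a positive fraction of the time, so it can resist being compressed that far. We therefore nest families of rapidly decreasing frequency around a common gap. Just to the left of each family we place observations that push the estimate upward. They keep compressing their own family whatever happens to the families outside it.

## 4. Upper Bounds for ICM and EM

Write $\|d\|^2=E\{d(U)^2+d(V)^2\}$.

**Theorem 4.1.** *Let $(F_0,H)$ and $(G,H)$ be $\pi$-separated. Consider a run started at $G$ with $\lambda_m=1/4$, or with any step lengths that give at each step at least the likelihood given by $1/4$. There is a constant $C_\pi$, depending only on $\pi$, such that*
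$$\sup_{m\ge C_\pi n}\|F^{(m)}-F_0\|=O_p(n^{-1/3}).$$

The next bound combines the information inequality argument of Csiszár and Tusnády (1984) with a standard empirical process estimate. We include it for comparison.

**Proposition 4.2.** *Let $(F_0,H)$ be $\pi$-separated and let $dF_0/dG\le M$. The EM iterates started at $G$ satisfy, uniformly in $m\ge1$,*
$$\|F_{\rm EM}^{(m)}-F_0\|^2\le\frac{8\log(M/\pi)}{\pi m}+O_p(n^{-2/3}).$$

Both results apply in the setting of Theorem 3.1, with $\pi=g/\Lambda$ and $M=\Lambda^2$. There $h_1+h_2>0$ near $t_0$, so convergence of monotone functions to $F_0$ in $\|\cdot\|$ implies convergence at $t_0$. Taking $\epsilon=\gamma/2$ gives the following comparison.

**Corollary 4.3.** *For $h$, $F_0$ and $G$ as in Theorem 3.1 with $\epsilon=\gamma/2$:*

*(a) ICM is inconsistent at $t_0$ after $\lceil n^a\rceil$ steps, for every $a<1$ and every choice of step lengths in (1.3).*

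*(b) ICM with step length $1/4$ is consistent at $t_0$ after $\lceil C_\pi n\rceil$ steps.*

*(c) EM is consistent at $t_0$ after any number $m_n\to\infty$ of steps. It has $L_2$ error $O_p(n^{-1/3})$ after $\lceil n^{2/3}\rceil$ steps.*

## 5. Discussion and Open Problems

Three comments on the scope of these results:

- The lower bound concerns statistical consistency, so it cannot be avoided by loosening a numerical stopping rule.
- The density is specially constructed and $g$ is very small. We make no claim about ordinary designs at moderate sample sizes.
- The lower bound does not cover consistent pilot estimators, bounded weights, or algorithms that insert EM steps. It gives a theoretical reason to consider such safeguards.

Some questions remain.

A. Can $n\exp(-C\sqrt{\log n})$ be replaced by $cn$?

B. From a fixed wrong start, does the algorithm stall with probability tending to one for $h(u,v)\propto(v-u)^\alpha$, which is Wellner's Example 3?

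C. Under Wellner's general hypotheses, which allow $V-U$ to be arbitrarily small, how accurate must a pilot estimator be for $O(\log n)$ steps to give the limit in Theorem 2.1?

## 6. Proofs for Section 3

The algorithm commutes with the reflection $t\mapsto1-t$, $F\mapsto1-F(1-\cdot)$. It therefore suffices to treat $G(t_0)\le F_0(t_0)-\gamma$. We may assume $F_0(t_0)\ge\gamma$, since otherwise there is no such $G$.

**Isotonic regression.** For a feasible $F$, define the *force* of a point $T$ at level $\ell$, and the total force on $[a,b]$, by
$$\varphi_T(\ell)=\frac{F(T)+\sigma_Tp_T-\ell}{p_T^2},\qquad S_\ell[a,b]=\sum_{a\le T\le b}\varphi_T(\ell).$$
Both decrease in $\ell$. Let $T$ be an endpoint of $(L,R]$. Since $p_T\le1$ and $(2p-s)/p^2\le1/s$ for $s>0$, we have
$$T=R:\quad \varphi_T(\ell)\ge1\ \text{ if }\ell\le F(T),\qquad \varphi_T(\ell)\le\frac1{\ell-F(L)}\ \text{ if }\ell>F(L);\tag{6.1}$$
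$$T=L:\quad \varphi_T(\ell)\le-1\ \text{ if }\ell\ge F(T),\qquad \varphi_T(\ell)\ge\frac{-1}{F(R)-\ell}\ \text{ if }\ell<F(R).\tag{6.2}$$

We use two standard facts; see Robertson, Wright and Dykstra (1988, Chapter 1).

(I) If some $b\ge T$ has $S_\ell[a,b]\le0$ for all $a\le T$, then $y(T)\le\ell$. If some $a\le T$ has $S_\ell[a,b]\ge0$ for all $b\ge T$, then $y(T)\ge\ell$.

(II) Let $T<T'$ be consecutive points with $y(T)<y(T')$, and let $\ell\in[y(T),y(T')]$. Then $S_\ell[a,T]\le0\le S_\ell[T',b]$ for all $a\le T$ and $b\ge T'$.

Fact (I) is the max-min formula. In (II), the cumulative sum diagram touches its minorant at the vertex between $T$ and $T'$, and it lies above the line of slope $\ell$ through that vertex.

**Constants.** Put $c_0=\min(t_0,1-t_0)/\Lambda$ and $z=G(t_0)$, so that $c_0\le z\le1-c_0$. Choose $K\ge2/c_0$, depending only on $c_0$, such that
$$\Big|\frac{2f-\ell}{f^2}-\frac1z\Big|\le K\delta,\qquad\Big|\frac{2f-f'-\ell}{(f'-f)^2}+\frac1{1-z}\Big|\le K\delta\tag{6.3}$$
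whenever $\delta\le c_0/6$, $f,\ell\in[z-2\delta,z+2\delta]$ and $f'\in[1-\delta,1]$. Set
$$\delta=\min(c_0/6,\ \gamma/K,\ \epsilon/2),\qquad q=\gamma/(128K).$$
Choose $\eta>0$ with
$$5\eta<\min(t_0,1-t_0),\qquad16\Lambda\eta\le\gamma\delta q^2,\qquad384\Lambda^4\eta\le\gamma.\tag{6.4}$$
Define
$$a_j=q^{j+1},\qquad b_j=\eta a_je^{-j^2},\qquad C_1=2\Lambda+8\Lambda^3(K+1)\sup_{j\ge1}\frac{e^{-3(j-1)^2/2}}{b_j}<\infty.$$
Last, choose $g>0$ with $2\Lambda g\le\eta$ and $8C_1g\le\delta$.

**The design.** Put $\tau=t_0+7g/24$ and
$$A_j=\Big(\tau-\frac g{2j+1},\ \tau-\frac g{2j+2}\Big)\quad(j\ge0),\qquad B_j=\Big(\tau-\frac g{2j+2},\ \tau-\frac g{2j+3}\Big)\quad(j\ge1).$$
Let $B_j'$ be the reflection of $B_j$ about $\tau+g/2$. Then $t_0\in A_1$, and the order of the sets is
$$A_0<A_1<B_1<A_2<B_2<\cdots<[\tau,\tau+g]<\cdots<B_2'<B_1'.$$
Distribute the mass of $H$ as follows.

| Rectangle for $(U,V)$ | Mass |
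|---|---|
| $A_j\times(1-2\eta,1-\eta)$, $j\ge0$ | $a_j$ |
| $B_j\times B_j'$, $j\ge1$ | $b_j$ |
| $(2\eta,3\eta)\times(1-3\eta,1-2\eta)$ | half of the remainder |
| $(\eta,2\eta)\times(3\eta,4\eta)$ | half of the remainder |

The last two masses exceed $1/4$. On each rectangle use an affine image of one fixed $C^\infty$ density that is positive exactly on the open unit square. The side lengths decrease at most polynomially in $j$, while the masses decrease exponentially. The resulting series therefore converges uniformly with all its derivatives. Hence $h$ is $C^\infty$, and (i) holds. The last rectangle is there to make $H(t_0,t_0)>0$.

Call an observed interval *short* if it is $(U,V]$ with $(U,V)\in B_j\times B_j'$ for some $j$, and *long* otherwise. Its endpoints are called short or long accordingly. Let $J_j$ be the convex hull of $B_j\cup B_j'$; its length is at most $3g/2$. A short interval has both endpoints in $J_j$ or neither. Let $\mathcal S_j$ index those with both, and put $N_j=|\mathcal S_j|$.

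Points in $\bigcup_jA_j$ are called *$A$-points*. Give an $A$-point the score
$$s_T=1\{T\text{ is a right endpoint}\}-F_0(t_0)+\gamma/2.$$
Give a point above $1-3\eta$ the score $1$ if it is a right endpoint and $-1/\delta$ otherwise. Give a point below $3\eta$ the score $1$ if it is a left endpoint and $-1/\delta$ otherwise.

Let $j_n$ be the largest $j$ with $nb_j\ge\log n$. For large $n$ we have $1\le j_n\le\sqrt{\log n}$.

**Lemma 6.1.** *With probability tending to one, all of the following hold.*

*(a) For $1\le j\le j_n$, the set $A_j$ contains at least $na_j/2$ points, and their scores have nonnegative sum. The set $J_j$ contains at most $8qna_j$ long endpoints, and*
$$ngb_j/(2\Lambda)\le N_j\le6\Lambda ngb_j.$$

*(b) At most $8\Lambda\eta n$ left endpoints above $\tau-g$ are not $A$-points.*

*(c) There are points $D\in(2\eta,3\eta)$, $D_0\in A_0$ and $D'\in(1-3\eta,1-2\eta)$ such that the scores have nonnegative sum over each of these sets: the points in any $[a,D]$, the $A$-points in any $[D_0,b]$, and the points in any $[D',b]$.*

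**Proof.** Given $(U,V)$ with $U\in A_j$, the expected score contributed at $U$ is
$$F_0(U)-\{F_0(t_0)-\gamma/2\}F_0(V)\ge\gamma/2-\Lambda g\ge\gamma/4.$$
The expected number of points in $A_j$ is at least $3na_j/4$. The expected number of long endpoints in $J_j$ is at most
$$n\sum_{k>j}a_k+n\sum_{k\ge j}b_k\le4qna_j.$$
Also $ngb_j/\Lambda\le EN_j\le3\Lambda ngb_j$. By Chebyshev's inequality, each assertion in (a) fails with probability $O(1/\log n)$, uniformly in $j\le j_n$. A union bound proves (a).

A subject contributes to the count in (b) with probability at most $\sum_jb_j+3\Lambda\eta\le4\Lambda\eta$. So (b) follows from the law of large numbers.

For (c), consider the partial sums, from left to right, of the scores of the $A$-points. For $t\ge\sup A_0$, the sum up to $t$ has expectation at least $na_0\gamma/4$. By the Glivenko–Cantelli theorem, all these sums are positive with probability tending to one. The empty sum is zero. Take $D_0$ to be the point just after a place where the partial sum is smallest.

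The same argument gives $D'$, because the sum over $(1-3\eta,t]$ with $t\ge1-2\eta$ has expectation at least
$$n\{(1-6\Lambda\eta)/4-3\Lambda\eta/\delta\}\ge n/8.$$
Summing from right to left gives $D$, with the same bound. $\square$

The event in Lemma 6.1 does not involve $G$ or the step lengths. We work on this event from now on, and the rest of the argument is deterministic.

Let $T_*$ be the last point below $\tau$. It belongs to $J_j$ for all $j\le j_n$, and every short interval satisfies $U\le T_*<V$. Write $x=F(T_*)$. Call a feasible $F$ *regular* if $|x-z|\le\delta$ and
$$F(D)\le\delta,\qquad F(D_0)\ge z-2\delta,\qquad F(D')\ge1-\delta.\tag{6.5}$$
The start $G$ is regular, with $|G(T_*)-z|\le\Lambda g\le\delta/4$.

For regular $F$ we have three bounds on forces.

(F1) If $\ell\ge z-\delta$, every long right endpoint below $\sup J_1$ has force at most $K$. Indeed its interval has $F(L)\le\delta$, so (6.1) applies.

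(F2) If $\ell\le z+2\delta$, every long left endpoint $T\ge D_0$ has force at least $-K$. Indeed its interval has $F(R)\ge1-\delta$, so (6.2) applies. For the same $\ell$, every long right endpoint in $J_1$ has nonnegative force, since its response is $2F(T)\ge2z-4\delta\ge\ell$.

(F3) If $\ell\le z+2\delta$, every $A$-point $T\ge D_0$ satisfies
$$\varphi_T(\ell)\ge\frac{1\{T\text{ is a right endpoint}\}-z}{z(1-z)}-K\delta\ge\frac{s_T}{z(1-z)}+\gamma.$$
The first inequality follows from (6.3) and monotonicity in $\ell$. The second uses $z\le F_0(t_0)-\gamma$. In particular, for $1\le j\le j_n$, the total force in $A_j$ is at least
$$P_j=\gamma na_j/2.$$

**Lemma 6.2.** *If $F$ is regular, then $y$ satisfies (6.5).*

**Proof.** At level $1-\delta$, each point $T\ge D'$ has force at least its score, by (6.1) and (6.2). At level $\delta$, each point $T\le D$ has force at most minus its score. Lemma 6.1(c) and (I) give the assertions at $D'$ and $D$.

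Now take $\ell=z-2\delta$. By (F3) and Lemma 6.1(c), the $A$-points in $[D_0,b]$ have total force at least $\gamma$ times their number. If $[D_0,b]$ contains any other point, it contains all of $A_1$, so this total is at least $\gamma nq^2/2$.

Among the other points, right endpoints have positive force. Left endpoints have $F(R)\ge x\ge z-\delta$, hence force at least $-1/\delta$. By Lemma 6.1(b) and (6.4), their total is at least $-\gamma nq^2/2$. Thus $S_\ell[D_0,b]\ge0$ for all $b$, and (I) applies. $\square$

For $1\le j\le j_n$, let $\omega_j$ be the oscillation of $F$ over the points of $J_j$, and put
$$Z_j=\sum_{i\in\mathcal S_j}p_i^{-1},\qquad W_j=\sum_{i\in\mathcal S_j}p_i^{-2}.$$
The next lemma shows that large weights restrict the motion.

**Lemma 6.3.** *If $F$ is regular, then*
$$|y(T_*)-x|\le\omega_j+(Z_j+Kn)/W_j,\tag{6.6}$$
*and for every $i\in\mathcal S_j$,*
$$F(U_i)-(Z_j+Kn)p_i^2\le y(U_i)\le y(V_i)\le F(V_i)+(Z_j+Kn)p_i^2.\tag{6.7}$$

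**Proof.** Let $r\le t$ be points of $J_j$ with $t\ge T_*$. Suppose the short right endpoints in $[r,t]$ have total weight $W'>0$. Put $v=(Z_j+Kn)/W'$ and $\ell=F(t)+v$.

Consider $[a,t]$ with $a\le r$. Its left endpoints have negative force, and its long right endpoints contribute at most $Kn$ by (F1). Each short right endpoint in it belongs to $J_j$ and has force at most $1/p_i-v/p_i^2$. Hence
$$S_\ell[a,t]\le Kn+Z_j-vW'=0,$$
and $y(r)\le F(t)+(Z_j+Kn)/W'$ by (I).

Similarly, let $s\le r$ be points of $J_j$ with $s\le T_*$, and let the short left endpoints in $[s,r]$ have total weight $W''>0$. At level $F(s)-v$, with $v>0$, the right endpoints in $[s,b]$ have positive force. Long left endpoints have force at least $-K$ by (F2). Short left endpoints belong to $J_j$ and have force at least $v/p_i^2-1/p_i$. Hence $y(r)\ge F(s)-(Z_j+Kn)/W''$.

For (6.6), take $r=T_*$ and let $s,t$ be the extreme points of $J_j$. For (6.7), take $r=t=V_i$ and then $r=s=U_i$. $\square$

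The main lemma says that short intervals continue to be compressed until their weights are very large.

**Lemma 6.4.** *Let $F$ be regular, with $y(T_*)\le z+2\delta$, and let $1\le j\le j_n$.*

*(a) If $\omega_jW_j\le P_j/16$, then $y$ is constant on the points of $J_j$.*

*(b) If $i$ minimizes $p_i$ over $\mathcal S_j$ and $p_i\ge16N_j^2/P_j$, then $y(U_i)=y(V_i)$.*

**Proof.** Drop the subscript $j$ from $P,Z,W,N,\omega$. Either hypothesis implies $Z\le P/16$. Put $\ell=y(T_*)$ and $v=\ell-x$. For $k\in\mathcal S_j$ we have $F(U_k)\le x\le F(V_k)$, and so
$$\varphi_{U_k}(\ell)\ge-\frac{2p_k+v}{p_k^2},\qquad-\frac v{p_k^2}\le\varphi_{V_k}(\ell)\le\frac{2p_k-v}{p_k^2}.\tag{6.8}$$
By Lemma 6.1(a) and the choice of $q$, the number of long endpoints in $J_j$, multiplied by $K$, is at most $P/8$.

If $y$ is constant on $J_j$ there is nothing to prove. Otherwise there are consecutive points $T<T'$ of $J_j$ with $y(T)<y(T')$, one of these values being $\ell$. The set $A_j$ is adjacent to $J_j$ on the left. Hence (II), (F2), (F3) and (6.8) give
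$$0\ge S_\ell[\inf A_j,T]\ge P-P/8-2Z-2\max(v,0)W.$$
It follows that
$$v>0,\qquad vW\ge3P/8.\tag{6.9}$$

We first show that $y=\ell$ at all points of $J_j$ up to $T_*$. If not, we can choose the pair above with $T'\le T_*$. Let $b$ be the last point of $J_j$ with $F(b)\le\ell$; then $b\ge T_*$. In $[T',b]$, left endpoints have negative force, and long right endpoints contribute at most $P/8$ by (F1). Any $k\in\mathcal S_j$ with $V_k>b$ has $p_k>v$, so that $(2p_k-v)/p_k^2>0$. Consequently
$$0\le S_\ell[T',b]\le\frac P8+\sum_{k\in\mathcal S_j}\frac{2p_k-v}{p_k^2}\le\frac P4-vW,$$
which contradicts (6.9).

Thus $T'$ is the first point with $y(T')>\ell$, and $T'>\tau$. All right endpoints in $J_j$ above $\tau$ are short.

For (a), fact (II) says that the response at $T'$ is at least $\ell$. That response is at most $x+2\omega$. Hence $vW\le2\omega W\le P/8$, contrary to (6.9).

For (b), suppose $y(U_i)<y(V_i)$, so that $V_i\ge T'$. We claim that $v\le2Zp_i^2$. This is clear if $v\le p_i$, since $Z\ge1/p_i$. If $v>p_i$, then $F(V_i)<\ell$, and the left endpoints in $[T',V_i]$ have negative force. Now (II) and (6.8) give
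$$0\le S_\ell[T',V_i]\le2Z-v/p_i^2,$$
which proves the claim. Since $p_i$ is minimal, $Z\le N/p_i$ and $W\le N/p_i^2$. Therefore $vW\le2N^2/p_i\le P/8$, again contrary to (6.9). $\square$

**Proof of Theorem 3.1(ii).** Fix a run, and put
$$\kappa_m=\prod_{k<m}(1-\lambda_k),\qquad x_m=F^{(m)}(T_*).$$
Truncation preserves (6.5) and equalities between values of $y$, and it does not increase distances. By Lemma 6.2, the successor of a regular iterate satisfies (6.5). We bound the motion of $x_m$ while the iterates are regular, in two phases.

*Phase 1: $\kappa_m\ge e^{-j_n^2}$.* We show by induction that
$$F^{(m)}-\kappa_mG\ \text{ is constant on the points of }J_j\tag{6.10}$$
for every $1\le j\le j_n$ with $\kappa_m\ge e^{-j^2}$. This is true for $m=0$.

If (6.10) holds, then
$$\kappa_mg/\Lambda\le p_i\le\omega_j\le2\Lambda\kappa_mg,\qquad i\in\mathcal S_j.$$
Lemma 6.1(a) and (6.4) now give
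$$Z_j\le\omega_jW_j\le\frac{12\Lambda^4nb_j}{\kappa_m}\le\frac{P_j}{16}\le n,\qquad W_j\ge\frac{nb_j}{8\Lambda^3\kappa_m^2g}.$$
Apply (6.6) with the smallest such $j$. It satisfies $\kappa_m\le e^{-(j-1)^2}$, so
$$|y^{(m)}(T_*)-x_m|\le2\Lambda\kappa_mg+\frac{8\Lambda^3(K+1)\kappa_m^2g}{b_j}\le C_1g\sqrt{\kappa_m}.\tag{6.11}$$
In particular $y^{(m)}(T_*)\le z+2\delta$. By Lemma 6.4(a), $y^{(m)}$ is constant on each $J_j$ under consideration. Hence (6.10) holds at step $m+1$ for all these $j$.

*Phase 2: $\kappa_m<e^{-j_n^2}$.* Fix $j=j_n$. By maximality,
$$nb_j<q^{-1}e^{2j+1}\log n.$$
Since $j\le\sqrt{\log n}$, there is a constant $C_2>0$ such that $M_n=\exp(C_2\sqrt{\log n})$ satisfies, for large $n$,
$$N_j\le M_n,\qquad e^{-j^2}\le M_n/n,\qquad16N_j^2/P_j\le M_n/n.$$
Let $\mu_m=\min_{i\in\mathcal S_j}p_i(F^{(m)})$. On entry to this phase, (6.10) still holds for $j_n$, so $\mu_m\le M_n/n$. We show that $\mu_m\le M_n^3/n$ throughout the phase.

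Assume this bound at step $m$. Apply (6.7) to a minimizing interval and use $Z_j\le N_j/\mu_m$. For large $n$,
$$|y^{(m)}(T_*)-x_m|\le\mu_m+N_j\mu_m+Kn\mu_m^2\le M_n^7/n\le\delta.\tag{6.12}$$
If $\mu_m>M_n/n$, Lemma 6.4(b) gives $\mu_{m+1}\le(1-\lambda_m)\mu_m$. If $\mu_m\le M_n/n$, then (6.7) gives
$$\mu_{m+1}\le\mu_m+2N_j\mu_m+2Kn\mu_m^2\le M_n^3/n.$$
This completes the induction in Phase 2.

*Total motion.* We have $\lambda_k\sqrt{\kappa_k}\le2(\sqrt{\kappa_k}-\sqrt{\kappa_{k+1}})$, so $\sum_k\lambda_k\sqrt{\kappa_k}\le2$. If the iterates before step $m$ are regular, (6.11) and (6.12) yield
$$|x_m-z|\le\delta/4+2C_1g+mM_n^7/n.$$
For $m\le n/M_n^8$ and large $n$, this is at most $\delta$. By induction all these iterates are regular. Since $D_0<t_0<T_*$,
$$z-2\delta\le F^{(m)}(t_0)\le z+\delta.$$
As $2\delta\le\epsilon$, the theorem follows with $C=8C_2$. $\square$

## 7. Proofs for Section 4

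Write $p_i=p_i(F)$, $p_{0i}=p_i(F_0)$, $r=\|F-F_0\|$ and $\Gamma(F)=l_n(F_0)-l_n(F)$.

**Lemma 7.1.** *Let $(F_0,H)$ be $\pi$-separated. There are random variables $\xi_n\ge1$, with $\xi_n=O_p(n^{1/3})$, such that every feasible $F$ satisfies*
$$\Big|\sum_i\Big(\frac{p_i}{p_{0i}}-1\Big)\Big|\le\frac\pi8nr^2+\xi_n,\qquad\sum_T(F-F_0)(T)^2\le2nr^2+\xi_n,\tag{7.1}$$
$$\Gamma(F)\ge\frac\pi8nr^2-2\xi_n.\tag{7.2}$$

**Proof.** Consider the following three functions of one observation, indexed by nondecreasing $[0,1]$-valued $F$:
$$p_i/p_{0i}-1,\qquad(F-F_0)(U_i)^2+(F-F_0)(V_i)^2,\qquad(p_i-p_{0i})^2.$$
Their expectations are $0$, $r^2$ and at least $\pi r^2$. Each vanishes at $F=F_0$ and is bounded and Lipschitz in $(F(U_i),F(V_i))$, with constants depending only on $\pi$.

We use two results of van der Vaart and Wellner (1996). By their Theorem 2.7.5, monotone $[0,1]$-valued functions have $L_2$ bracketing entropy $O(1/u)$ at radius $u$, under any probability measure. Their Lemma 3.4.2 concerns a uniformly bounded class with $L_2$ norms below $\rho$. It bounds the expected supremum of the empirical process by a constant times
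$$J(\rho)\{1+J(\rho)/(\rho^2\sqrt n)\},$$
where $J$ is the bracketing integral.

Here $J(\rho)=O(\sqrt\rho)$ for bounded $\rho$. So if $\Sigma_n(F)$ is any of the three centered sums,
$$E\sup_{r\le2^kn^{-1/3}}|\Sigma_n(F)|\le C'2^{k/2}n^{1/3},\qquad k\ge0.$$
By Markov's inequality, the probability that $|\Sigma_n(F)|>\pi nr^2/8$ for some $F$ with $2^{k-1}<n^{1/3}r\le2^k$ is $O(2^{-3k/2})$. These bounds are summable, and therefore
$$\sup_F\{|\Sigma_n(F)|-\pi nr^2/8\}=O_p(n^{1/3}).$$
This gives (7.1) and also $\sum_i(p_i-p_{0i})^2\ge\pi nr^2/2-\xi_n$. Finally, Taylor's theorem on $(0,1]$ gives
$$\log(p_{0i}/p_i)\ge1-p_i/p_{0i}+(p_i-p_{0i})^2/2,$$
and summing proves (7.2). $\square$

**Lemma 7.2.** *For every feasible $F$,*
$$l_n\big(\tfrac34F+\tfrac14\bar y\big)-l_n(F)\ge Q_F(\bar y)/8\ge0.$$

**Proof.** Put $e_i=p_i(\bar y)/p_i-1\ge-1$ and $B=\sum_T(\bar y-F)(T)^2/p_T^2$. Then
$$Q_F(F+s(\bar y-F))=s\sum_ie_i-s^2B/2.$$
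This is maximal on $[0,1]$ at $s=1$, so $\sum e_i\ge B$. Each interval has at most two points as endpoints, so $\sum e_i^2\le2B$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, the gain in log-likelihood is at least
$$\tfrac14\sum e_i-\tfrac1{16}\sum e_i^2\ge\tfrac18\sum e_i\ge Q_F(\bar y)/8.$$
Also $Q_F(\bar y)\ge Q_F(F)=0$. $\square$

**Proof of Theorem 4.1.** We show that each step gains a fixed amount of log-likelihood as long as $\Gamma(F)\ge\xi_n$. For such $F$,
$$S:=\sum_i(p_{0i}/p_i-1)\ge\Gamma(F)\ge\xi_n\ge1.$$
By (7.2), $nr^2\le24S/\pi$. By (7.1),
$$\sum_i\frac{(p_i-p_{0i})^2}{p_ip_{0i}}=S+\sum_i\Big(\frac{p_i}{p_{0i}}-1\Big)\le5S.$$
If $p_i<\pi/2$, the $i$th term on the left is at least $\pi/(4p_i)$. Hence $\sum_{p_i<\pi/2}p_i^{-1}\le20S/\pi$. Treating these intervals separately gives
$$\sum_T\frac{(F_0-F)(T)^2}{p_T^2}\le\frac4{\pi^2}(2nr^2+\xi_n)+2\Big(\frac{20S}\pi\Big)^2\le C_3S^2,$$
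where $C_3\ge1$ depends only on $\pi$. Take $s=1/(C_3S)\le1$. Then
$$Q_F(\bar y)\ge Q_F(F+s(F_0-F))\ge sS-s^2C_3S^2/2=1/(2C_3).$$

By Lemma 7.2, $\Gamma$ never increases along the run, and it falls by at least $1/(16C_3)$ per step while it is at least $\xi_n$. Initially $\Gamma(G)\le n\log(1/\pi)$. Thus $\Gamma(F^{(m)})<\xi_n$ for all $m\ge16C_3n\log(1/\pi)$. For these $m$, (7.2) gives $\|F^{(m)}-F_0\|^2\le24\xi_n/(\pi n)$. $\square$

**Proof of Proposition 4.2.** Define a probability measure by $d\nu=\Phi_{F_0}\,dF_0$. On the union of the observed intervals, put
$$w_i(t)=\frac{1_{(L_i,R_i]}(t)}{np_{0i}\Phi_{F_0}(t)}.$$
Then $\sum_iw_i=1$, $\int w_i\,d\nu=1/n$ and $\Phi_F/\Phi_{F_0}=\sum_iw_ip_{0i}/p_i$. Writing $\mathrm{KL}$ for Kullback–Leibler divergence, Jensen's inequality gives
$$\int\log\Phi_F\,d\nu\ge\Gamma(F)/n+\mathrm{KL}(\nu\|F_0)\ge\Gamma(F)/n.$$
The left side is the decrease of $\mathrm{KL}(\nu\|F)$ in one EM step. Since $\Phi_{F_0}\le1/\pi$, we have $\mathrm{KL}(\nu\|G)\le\log(M/\pi)$. Summing over steps, and using that EM never decreases the likelihood, we obtain
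$$\Gamma(F_{\rm EM}^{(m)})\le n\log(M/\pi)/m.$$
Now apply (7.2). $\square$
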